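# On Estimation of Distributions from Incomplete Samples: Minimax $l_p^p$ Exponents When Each Variable Is Observed More Often Than Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimax estimation, under $l_p^p$ loss, of the joint probability mass function (pmf) of $d$ discrete variables from $n$ samples. Each variable is observed independently with a known probability $\rho\in(1/2,1)$, so there may be no complete sample at all. For every $p\ge1$, every finite alphabet with at least two symbols, and $\log_2 n\le d\le \exp(n^{o(1)})$, we show that the minimax risk is
$$n^{-\min\{p/2,\ (p-1)/\log_2(1+1/\rho)\}+o(1)}.$$
When the first exponent is strictly the smaller one, the missing values cost only a constant factor. A polynomial-time composition of univariate estimators attains these rates.

## I. Introduction

The minimax theory [1] of pmf estimation from complete samples is well developed. The risk is known exactly under $l_2^2$ loss [2], and to first order under $l_1$ loss and many divergences [3], [4]. For $l_p^p$ losses with $p\ge2$, it is of order $n^{-p/2}$ regardless of the alphabet size [5]. Under these losses, a joint pmf of many variables is therefore no harder to estimate than a single coin.

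In practice, samples often lack some of the variables. Erol, Sula and Zheng [6] treated two variables, one of which is missing from most samples. They showed that a composition of univariate estimators is first order minimax for $p\ge2$, and [7] covers further losses. In that setting the rate is set by the number of complete samples. With many variables, any of which may be missing, complete samples disappear. It is then unclear whether the complete-data rate survives, and whether composition is still the right method.

We answer both questions when each variable is observed independently with a known probability $\rho$. For $p\ge2$, the complete-data rate has the threshold
$$\rho_p\triangleq\max\Big\{\frac12,\ \frac1{4^{1-1/p}-1}\Big\}.$$
Above $\rho_p$, the risk is of order $n^{-p/2}$ for up to $\exp(n^c)$ variables. Below $\rho_p$, it is polynomially larger with $n^2$ variables. For all $\rho\in(1/2,1)$ and $p\ge1$ we determine the risk up to logarithmic factors once $d\ge\log_2n$, with or without a bound on the support size.

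Under $l_\infty$ loss this model is known as lossy population recovery [8]–[10]. Polyanskiy, Suresh and Wu [11] found the optimal $l_\infty$ exponent; see also [12]. For $\rho>1/2$ and up to logarithms, their result gives $l_p^p$ risk $n^{-(p-1)/2}$. It also gives $l_1$ error $\tau$ from $k^2/\tau^2$ samples for pmfs with $k$ atoms. We improve the first exponent for every $p>1$. We replace $k^2$ by $k^{\log_2(1+1/\rho)}$, which is optimal for $\tau\le c/\sqrt{\log k}$. To our knowledge, the optimal exponents for finite $p$ were not known.

Several ingredients come from earlier work. The univariate step is augmented inverse probability weighting [13]. Its special case with a point-mass imputation appears in [8], as does the idea of growing a tree of prefixes. Clipping at an order statistic is standard in mean estimation [14]. Inequalities with a critical exponent set by the Boolean cube, proved by induction on coordinates, occur for example in [15]. The lower bound applies Assouad's method to the ANOVA decomposition, whose role for incomplete data is studied in [16].

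## II. Preliminaries & Notation

Let $\mathcal X$ be a finite alphabet with $|\mathcal X|\ge2$, and let $n\ge6$. We write $\delta_x$ for the point mass at $x$, $\wedge$ for minimum and $\vee$ for maximum. Positive constants $c,C$ depend only on $p$ and $\rho$.

Nature chooses a pmf $P$ on $\mathcal X^d$ and draws $X_1,\dots,X_n$ i.i.d. from it. The indicators $O_{j,i}$ are i.i.d. Bernoulli$(\rho)$ and independent of these samples. We observe $Y_{j,i}=X_{j,i}$ if $O_{j,i}=1$, and $Y_{j,i}={?}$ otherwise. For $k\ge2$, define
$$R^p_{n,d,k}\triangleq\min_{\hat q}\ \max_{P:\,|\mathrm{supp}\,P|\le k}\ \mathbb E\,\|P-\hat q(Y)\|_p^p .$$
We write $R^p_{n,d}$ when the support is unrestricted. The minimum is over pmf-valued estimators. For upper bounds we may use real-valued ones, since passing to the nearest pmf in $l_p$ at most doubles the error.

We use the parameters
$$r\triangleq\frac{1-\rho}{\rho},\qquad \gamma\triangleq\log_2\Big(1+\frac1\rho\Big)=\log_2(2+r),$$
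$$K\triangleq k\wedge\lceil n^{1/\gamma}\rceil,\qquad L\triangleq\log^5 n\,\log(nd).$$
For $1/2\le\rho<1$ we also set
$$\alpha\triangleq\frac1{2-\gamma},\qquad p_*\triangleq2\alpha .$$
Then $1<\alpha<2.41$ and $1/p_*=1-\gamma/2$.

We now define the estimator for $1/2<\rho<1$, where $r<1$. Fix $\eta\in(0,(2\rho-1)/8]$, depending only on $\rho$, such that $4(4\eta)^{\alpha-1}\le1-r^2$. Put
$$\zeta\triangleq(1-r)\eta,\quad J\triangleq\Big\lceil\frac{2\log n}{\zeta}\Big\rceil+1,\quad \epsilon\triangleq\frac{1-\rho}{3J},\quad b\triangleq\Big\lceil\frac{\log n\,\log(nd)}{\epsilon^{2}}\Big\rceil .$$
Note that $\epsilon\le1/J\le\zeta\le\eta$.

The estimator grows a tree of words over $\mathcal X$. Each node $w$ carries a weight vector $g^w\in\mathbb R^n$. The root is the empty word, and all its weights equal $1$. A node $w$ of length $i$ is processed as follows.

1. *Clip.* Let $T_w$ be the $b$-th largest of the numbers $|g_j^w|$, or $0$ if $b>n$. Let $\bar g^w$ be $g^w$ clipped to $[-T_w,T_w]$. Put $V_w\triangleq\|g^w\|_2^2$ and $\bar V_w\triangleq\|\bar g^w\|_2^2$. The node is *active* if $i<d$ and $\bar V_w\ge1$. Otherwise it is a leaf.

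2. *Estimate the next variable.* For an active node, let
$$o_w\triangleq\frac1{\bar V_w}\sum_j(\bar g_j^w)^2O_{j,i+1}.$$
If $|o_w-\rho|>\epsilon$, the node *fails* and is a leaf. Otherwise form the weighted empirical pmf
$$\pi_w(a)\triangleq\frac{1}{o_w\bar V_w}\sum_j(\bar g_j^w)^2\,\mathbf 1\{Y_{j,i+1}=a\}.$$
If $\pi_w(a^*)\ge1-\eta$ for some $a^*$, call $w$ *quiet* and set $c_w=\delta_{a^*}$. Otherwise call $w$ *splitting* and set $c_w=\pi_w$.

3. *Compose.* For every $a$ with $\pi_w(a)>0$, create the child $wa$ with weights
$$g_j^{wa}=\bar g_j^w\Big[c_w(a)+\frac{O_{j,i+1}}{\rho}\big(\mathbf 1\{Y_{j,i+1}=a\}-c_w(a)\big)\Big].\tag{1}$$
For all other symbols $a$, formula (1) gives the zero vector.

The *weighted composition* is $\hat q(x)\triangleq\frac1n\sum_j\bar g_j^x$ for nodes $x$ of length $d$, and $\hat q(x)\triangleq0$ elsewhere. If any node fails, we set $\hat q=0$. Its truncation $\hat q_K$ keeps only the $K$ entries of largest absolute value.

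The edge from a quiet node $w$ to $wa^*$ is a *main edge*. The main edges partition the nodes into paths, possibly single nodes, which we call *spines*. The first node of a spine is its *head*. The *generation* $\mathrm{gen}(w)$ is the number of non-main edges between the root and $w$. An *antichain* is a set of nodes none of which is a proper prefix of another. The set $H_s$ of heads of generation $s$ is an antichain.

## III. Results

### A. Main Theorems

**Theorem 1.** Let $1/2<\rho<1$ and $p\ge p_*$. The weighted composition uses $O(dn^5)$ arithmetic operations, and for every $P$,
$$\mathbb E\|\hat q-P\|_p^p\le C\,(L/n)^{p/2}.$$
If $p>p_*$, there is $c>0$ such that the bound improves to $Cn^{-p/2}$ whenever $\log d\le n^c$.

**Theorem 2.** Let $1/2<\rho<1$ and $1\le p<p_*$. For every $P$ with at most $k$ atoms,
$$\mathbb E\|\hat q_K-P\|_p^p\le C\,(L/n)^{p/2}K^{1-p/p_*}.$$

**Theorem 3.** Let $0<\rho<1$ and $p\ge1$. If an integer $D$ satisfies $1\le D\le d\wedge\log_2k$ and $n\ge2D\,2^{\gamma D}$, then
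$$R^p_{n,d,k}\ge c\,2^{D(1-p+p\gamma/2)}\,n^{-p/2}.$$

**Theorem 4.**

(a) Let $1/2<\rho<1$, $p\ge1$ and $d\ge\log_2K$. With $\psi\triangleq n^{-p/2}K^{(1-p/p_*)\vee0}$,
$$\frac{c\,\psi}{\log n}\le R^p_{n,d,k}\le C\,L^{p/2}\,\psi .$$
In particular, for $\log_2n\le d\le\exp(n^{o(1)})$,
$$R^p_{n,d}=n^{-\min\{p/2,\ (p-1)/\gamma\}+o(1)}.$$

(b) Let $p\ge2$. If $\rho_p<\rho<1$, then $R^p_{n,d}=\Theta(n^{-p/2})$, uniformly over alphabets and over $d\le\exp(n^c)$. If $0<\rho<\rho_p$, then $R^p_{n,n^2}\ge n^{-p/2+c}$ for all large $n$.

(c) Let $1/2<\rho<1$ and $0<\tau<1$. Then $k^\gamma\tau^{-2}\,\mathrm{polylog}(kd/\tau)$ samples suffice for $R^1_{n,d,k}\le\tau$. If $d\ge\log_2k$ and $\tau\le c/\sqrt{\log k}$, then $c\,k^\gamma\tau^{-2}$ samples are necessary.

Some restriction on $d$ is unavoidable. If $d\gg(1-\rho)^{-n}$, many variables are never observed, and even a point mass cannot be located.

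The upper bounds also cover certain dependent missingness mechanisms. Suppose that, given the full sample and its earlier indicators, each variable is observed with a known probability $\rho'\ge\rho$ that depends only on the earlier entries of $Y_j$. Keeping each observed entry with probability $\rho/\rho'$ produces our model.

### B. Sketch of the proof

Theorem 4 is the main result, and most of the work is in Theorem 1. Suppose a symbol has probability $q$ and missing values are imputed by $q$. The bracket in (1) then has second moment
$$v(q)\triangleq q+rq(1-q).$$
The numbers $v(q_a)$ can sum to more than one, so the total variance can grow exponentially with $d$. Lemma 1 shows that nevertheless $\sum_av(q_a)^\alpha\le1$, with equality for a point mass and for a fair coin.

We impute from frequencies weighted by the *squared* weights. This choice lets the inequality be iterated under arbitrary dependence among the variables, so the variances stay bounded in $l_\alpha$. Errors along a spine are controlled by a martingale and a telescoping sum, and each path meets only $O(\log n)$ spines. This bounds the error in $l_{2\alpha}=l_{p_*}$.

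Theorem 2 follows by sparse approximation. Theorem 3 shows that perturbations of a product of fair coins match the upper bound.

## IV. Proofs for Theorems

### A. Proof for Theorem 1

Let $\mathcal F_i$ be generated by $X_1,\dots,X_n$ and the indicators of the first $i$ variables. The nodes of length $i$, their weights and their generations are $\mathcal F_i$-measurable.

By Lemma 2, at most $en^\alpha$ nodes of each length are active. Each has at most $n$ children, and a node is processed in $O(n\log n)$ operations. This gives the running time.

Let $G$ be the event that no node fails. At an active node, at least $b$ clipped weights have the maximal absolute value, so $(\bar g_j^w)^2/\bar V_w\le1/b$ for all $j$. By Hoeffding's inequality given $\mathcal F_{|w|}$, the node fails with probability at most $2e^{-2b\epsilon^2}$. Hence
$$\mathbb P(G^c)\le6dn^3e^{-2\log n\log(nd)}\le Cn^{-p/2}.\tag{2}$$
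On $G^c$ the loss is at most $1$.

*Decomposition of the error.* For a word $w$ of length $i$, define
$$e_j(w)\triangleq\Big(\delta_{(w,X_{j,i+1},\dots,X_{j,d})},\ \ \mathbf 1\{X_j\text{ extends }w\}\,\delta_{X_j}\Big)\in\mathbb R^{\mathcal X^d}\oplus\mathbb R^{\mathcal X^d}.$$
The first component tracks the estimate. The second will control the mass of discarded strings. Both are supported on strings extending $w$, and $e_j(w)=e_j(wX_{j,i+1})$.

Put $S_w\triangleq\sum_jg_j^we_j(w)$ and $\bar S_w\triangleq\sum_j\bar g_j^we_j(w)$. At the root, $S_\emptyset=(N,N)$, where $N(x)\triangleq\#\{j:X_j=x\}$.

Let $\xi_{j,i}\triangleq O_{j,i}/\rho-1$. This variable has mean zero and takes the values $r$ and $-1$. The bracket in (1) equals
$$\mathbf 1\{X_{j,i+1}=a\}+\xi_{j,i+1}\big(\mathbf 1\{X_{j,i+1}=a\}-c_w(a)\big).$$
Since $c_w$ sums to one, every non-leaf node satisfies
$$\sum_aS_{wa}-\bar S_w=\sum_ac_w(a)Z_{w,a},\qquad Z_{w,a}\triangleq\sum_j\bar g_j^w\,\xi_{j,i+1}\big(e_j(w)-e_j(wa)\big).\tag{3}$$

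For a head $u$, let $A_u$ be the sum of $\bar S_w-S_w$ over its spine. Let $B_u$ be the sum of the vectors $\sum_ac_w(a)Z_{w,a}$ over the non-leaf nodes of its spine. Telescoping over the tree gives
$$\Gamma\triangleq\sum_{w\text{ leaf}}\bar S_w-(N,N)=\sum_{s=0}^J\sum_{u\in H_s}(A_u+B_u).\tag{4}$$

Write $\Gamma=(\Gamma^1,\Gamma^2)$ and assume $G$. There are three cases for a string $x$.

- If $x$ is a node, then $n\hat q(x)-N(x)=\Gamma^1(x)$.
- If $x$ extends no leaf, then $\hat q(x)=0$ and $N(x)=-\Gamma^2(x)$.
- If $x$ extends a shorter leaf $w$, then $\hat q(x)=0$ and $\bar V_w<1$. By Cauchy–Schwarz,
$$N(x)=\sum_{j:X_j=x}\bar g_j^w-\Gamma^2(x)\le\sqrt{N(x)}+|\Gamma^2(x)|.$$

As $p\ge2$, we have $\|\sqrt N\|_p\le\|\sqrt N\|_2=\sqrt n$. Thus, on $G$,
$$n\|\hat q-P\|_p\le\|\Gamma\|_p+\sqrt n+\|N-nP\|_2.\tag{5}$$
Theorem 5 in the Appendix gives $\mathbb E\|N-nP\|_2^p\le Cn^{p/2}$. It remains to bound $\Gamma$. Put $\theta\triangleq1-p_*/p$.

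*The terms $B_u$.* Distinct heads in $H_s$ give vectors with disjoint supports. Using $\|\cdot\|_p\le\|\cdot\|_2$, then Lemma 4, and then Lemma 2, we obtain
$$\mathbb E\Big[\mathbf 1_G\Big\|\sum_{u\in H_s}B_u\Big\|_p^p\Big]\le C\,\mathbb E\sum_{u\in H_s}V_u^{\alpha}\,V_u^{(p-p_*)/2}\le Cn^{p/2}e^{-\zeta s\theta p/4}.\tag{6}$$

*The terms $A_u$.* Let $\kappa\triangleq\zeta/(4+\zeta)$. Taking the geometric mean with weights $1-\kappa$ and $\kappa$ shows that
$$\big(\sqrt n\,e^{-\zeta s/4}\big)\wedge e^s\le n^{(1-\kappa)/2}.$$
For $u\in H_s$, Lemmas 2 and 3 therefore give two bounds:
$$\|A_u\|_2\le C\sqrt{bV_u},\qquad \|A_u\|_2\le C\sqrt{bn}\,(1\wedge bn^{-\kappa})^{1/2}.$$
Use the first for $p_*$ powers and the second for the remaining $p-p_*$ powers. Summing over $H_s$ with Lemma 2(ii) yields
$$\Big\|\sum_{u\in H_s}A_u\Big\|_p\le C\sqrt{bn}\,(1\wedge bn^{-\kappa})^{\theta/2}.\tag{7}$$

Combining (2) and (4)–(7) by Minkowski's inequality,
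$$\big(\mathbb E\|\hat q-P\|_p^p\big)^{1/p}\le\frac C{\sqrt n}\Big[\sum_{s=0}^Je^{-\zeta\theta s/4}+J\sqrt b\,(1\wedge bn^{-\kappa})^{\theta/2}\Big].$$
Since $J^2b\le CL$, the first claim follows.

If $p>p_*$, then $\theta>0$ and the sum over $s$ is bounded. The other term is at most $Jb\,n^{-\kappa\theta/2}$, which is bounded when $\log d\le n^{\kappa\theta/3}$. This proves the second claim. ∎

### B. Proof for Theorem 2

Let $P_K$ keep the $K$ largest entries of $P$. If $K=k$, then $P_K=P$. Otherwise $K\ge n^{1/\gamma}$ and each discarded entry is at most $1/K$. So $\|P-P_K\|_t\le K^{1/t-1}=K^{1/t-1/p_*}K^{-\gamma/2}$ for $t\ge1$. In both cases,
$$\|P-P_K\|_t\le K^{1/t-1/p_*}\,n^{-1/2}.\tag{8}$$

The vector $\hat q_K$ is a best $K$-sparse approximation of $\hat q$ in $l_{p_*}$. Hence
$$\|\hat q_K-P_K\|_{p_*}\le2\|\hat q-P_K\|_{p_*}\le2\|\hat q-P\|_{p_*}+2n^{-1/2}.$$
The difference $\hat q_K-P_K$ has at most $2K$ nonzero entries. Hölder's inequality and (8) give
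$$\|\hat q_K-P\|_p\le(2K)^{1/p-1/p_*}\big(2\|\hat q-P\|_{p_*}+3n^{-1/2}\big).$$
Now apply Jensen's inequality and Theorem 1 with exponent $p_*$. ∎

### C. Proof for Theorem 3

Identify two symbols with $\pm1$ and hold the last $d-D$ variables fixed. For nonempty $T\subseteq\{1,\dots,D\}$, put
$$\chi_T(x)\triangleq\prod_{i\in T}x_i,\qquad \beta_T\triangleq(16n\rho^{|T|})^{-1/2}.$$
For independent uniform signs $\sigma=(\sigma_T)$, define
$$f_\sigma\triangleq\sum_T\sigma_T\beta_T\chi_T,\qquad s^2\triangleq\sum_T\beta_T^2=\frac{2^{\gamma D}-1}{16n}.$$
Let $\mathcal G\triangleq\{\sigma:\|f_\sigma\|_\infty\le1/2\}$. Hoeffding's inequality and the assumption on $n$ give
$$\mathbb P(\sigma\notin\mathcal G)\le2^{D+1}e^{-1/(8s^2)}\le2^{D+1}e^{-4D}\le1/8 .$$
For $\sigma\in\mathcal G$, the function $P_\sigma\triangleq2^{-D}(1+f_\sigma)$ is a pmf with at most $k$ atoms.

Suppose $\sigma,\sigma'\in\mathcal G$ differ only at $T$. Given the set of observed variables, the observed values have densities at least $1/2$ with respect to the uniform pmf. The two densities differ by $\pm2\beta_T\chi_T$ if all variables in $T$ are observed, and agree otherwise. One sample thus has $\chi^2$-divergence at most $8\beta_T^2\rho^{|T|}=1/(2n)$. The KL divergence of the whole dataset is at most $1/2$. By Pinsker's inequality, its total variation distance is also at most $1/2$.

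Given any estimator $\tilde q$, put $\hat f\triangleq2^D\tilde q-1$ on the subcube. Let $\bar f$ be $\hat f$ clipped to $[-8s,8s]$. Let $\mathbb E'$ denote expectation over $\sigma$, the data, and a uniform point of the subcube, with the factor $\mathbf 1\{\sigma\in\mathcal G\}$ included.

For each $T$, at least $3/4$ of the pairs differing only at $T$ lie in $\mathcal G$. For such a pair, the two mean squared errors of the $T$-th Fourier coefficient of $\bar f$ sum to at least $2\beta_T^2(1-1/2)$. Parseval's identity yields
$$\mathbb E'(\bar f-f_\sigma)^2\ge3s^2/8 .$$

Considering separately $|f_\sigma|\le8s$ and $|f_\sigma|>8s$, we have pointwise
$$(\bar f-f_\sigma)^2\le16s\,|\hat f-f_\sigma|+\frac{f_\sigma^4}{16s^2}.$$
Since $\mathbb Ef_\sigma^4\le3s^4$, it follows that $\mathbb E'|\hat f-f_\sigma|\ge3s/256$. By Jensen's inequality, the maximum risk of $\tilde q$ is at least
$$2^{D(1-p)}\,\mathbb E'|\hat f-f_\sigma|^p\ge2^{D(1-p)}(3s/256)^p .$$
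Finally, $s^2\ge2^{\gamma D}/(32n)$. ∎

### D. Proof for Theorem 4

(a) The upper bound is Theorems 1 and 2. We prove the lower bound for all $1/2\le\rho<1$. Since $n\ge6$, Theorem 3 applies with $D=1$ and gives
$$R^p_{n,d,k}\ge cn^{-p/2}\quad\text{for every }d\ge1.\tag{9}$$
For $p<p_*$, take $D=1\vee\lfloor\log_2(K/(4\log_2n))\rfloor$. If $D>1$, then $2^D\le n^{1/\gamma}/(2\log_2n)$, so $2D\,2^{\gamma D}\le n$. In either case Theorem 3 applies, and $2^D\ge K/(8\log_2n)$. The bound follows because $1-p+p\gamma/2=1-p/p_*\in(0,1)$. For unrestricted support and $d\ge\log_2n$, substitute $K=\lceil n^{1/\gamma}\rceil$.

(b) For $1/2\le\rho<1$, the sign of $p-p_*$ is the sign of $\rho-1/(4^{1-1/p}-1)$. If $\rho>\rho_p$, use Theorem 1 and (9). If $1/2\le\rho<\rho_p$, then $p<p_*$, and the lower bound just proved applies.

If $\rho<1/2$, choose $\beta$ with $1/(2r)<\beta<(1/2)\wedge(1/r)$. Apply Theorem 7 with $\tau=n^{-\beta}$ and $d=n^2$. For large $n$, the minimax mean squared error for a single probability exceeds $n^{-2\beta}$. Jensen's inequality gives $R^p_{n,n^2}\ge n^{-\beta p}$.

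(c) Theorem 2 gives $R^1_{n,d,k}\le C\sqrt{Lk^\gamma/n}$. For the converse, take $D=\lfloor\log_2k\rfloor$ and $n_0=6\vee\lceil2D\,2^{\gamma D}\rceil$. Theorem 3 gives $R^1_{n,d,k}\ge c\sqrt{k^\gamma/n}$ for $n\ge n_0$. At $n=n_0$ this bound is of order $1/\sqrt{\log k}$, so it exceeds $\tau$ when the constant in the hypothesis is small enough. The risk is nonincreasing in $n$. Hence $R^1_{n,d,k}\le\tau$ forces $n>n_0$, and then $n\ge ck^\gamma/\tau^2$. ∎

## V. Supplementary Results

Throughout this section, $1/2<\rho<1$.

**Lemma 1.** Every pmf $(q_a)$ on a finite set satisfies $\sum_av(q_a)^\alpha\le1$.

*Proof.* Let $h\triangleq v^\alpha$ and $\lambda\triangleq r/(2+r)$. The definition of $\alpha$ gives $h(1/2)=((2+r)/4)^\alpha=1/2$.

First consider two symbols. The function $F(u)\triangleq h(\frac{1+u}2)+h(\frac{1-u}2)$ satisfies $F(0)=F(1)=1$. We have
$$v\Big(\frac{1\pm u}2\Big)=\frac{2+r}4(1\pm u)(1\mp\lambda u),\qquad v'\Big(\frac{1\pm u}2\Big)=1\mp ru .$$
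Comparing the logarithms of the two terms of $F'$ shows that, on $(0,1)$, $F'(u)$ has the sign of
$$(\alpha-1)\big(\operatorname{artanh}u-\operatorname{artanh}\lambda u\big)-\operatorname{artanh}ru=\sum_{j\text{ odd}}\big[(\alpha-1)(1-\lambda^j)-r^j\big]\frac{u^j}j .$$
The brackets increase with $j$ and are eventually positive. Let $j_0$ be the first index with a nonnegative bracket. After division by $u^{j_0}$, every term of the series is nondecreasing in $u$. Thus $F'$ never passes from positive to negative, and $F\le F(0)\vee F(1)=1$.

Next, $h(q)/q$ is nondecreasing on $(0,1/2]$. Indeed, its logarithmic derivative is
$$\frac{\alpha-1}q-\frac{\alpha r}{1+r(1-q)}\ge2\alpha\Big(1-\frac1\alpha-\lambda\Big),$$
and $1-1/\alpha=\log_2(1+r/2)\ge\log(1+r/2)\ge\lambda$.

If all $q_a\le1/2$, this gives $\sum_ah(q_a)\le2h(1/2)\sum_aq_a=1$. Otherwise some $q_{a^*}>1/2$. Then $\sum_{a\ne a^*}h(q_a)\le h(1-q_{a^*})$, and the two-symbol case applies. ∎

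**Lemma 2.** The following hold for every dataset.

(i) Every node satisfies $V_w\le ne^{-\zeta\,\mathrm{gen}(w)/2}$, $\ \mathrm{gen}(w)\le J$, and $\|g^w\|_\infty\le2^{\mathrm{gen}(w)}$.

(ii) Every antichain $\mathcal A$ satisfies $\sum_{w\in\mathcal A}V_w^\alpha\le en^\alpha$.

*Proof.* Let $w$ be quiet and put $t\triangleq o_w(1-\pi_w(a^*))\le\eta$. For the child $wa^*$, the bracket in (1) is $-r$ at an observed mismatch and $1$ otherwise. For another child $wa$, it is $\mathbf 1\{Y_{j,i+1}=a\}/\rho$. Therefore
$$V_{wa^*}=\big(1-(1-r^2)t\big)\bar V_w,\qquad\sum_{a\ne a^*}V_{wa}\le4t\,\bar V_w .\tag{10}$$
Our choice of $\eta$ gives $(4t)^\alpha\le(1-r^2)t$. Hence $\sum_aV_{wa}^\alpha\le\bar V_w^\alpha$. Each child other than $wa^*$ has $V_{wa}\le\bar V_w/2\le e^{-\zeta/2}V_w$.

Now let $w$ be splitting and write $q=\pi_w(a)$. Then
$$\frac{V_{wa}}{\bar V_w}=o_w\Big[q\big(1+r(1-q)\big)^2+(1-q)r^2q^2\Big]+(1-o_w)q^2 .$$
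With $o_w$ replaced by $\rho$, the right side equals $v(q)$. Both $o_w/\rho$ and $(1-o_w)/(1-\rho)$ are at most $1+1/(3J)$. Thus
$$V_{wa}\le\Big(1+\frac1{3J}\Big)v(\pi_w(a))\,\bar V_w .$$
Lemma 1 and $\alpha<3$ give $\sum_aV_{wa}^\alpha\le e^{1/J}V_w^\alpha$. Also $v$ is increasing on $[0,1]$ and $v(1-\eta)\le1-\zeta$. Since $1/J\le\zeta$, each child has $V_{wa}\le e^{-\zeta/2}V_w$.

These estimates prove the first bound in (i). A node with children has $V_w\ge1$, so its generation is at most $2\log n/\zeta$. This proves the second. The bracket in (1) has absolute value at most $1$ on main edges and at most $1/\rho\le2$ on all others. This proves the third.

For (ii), put $\Phi(w)\triangleq V_w^\alpha e^{-\mathrm{gen}(w)/J}$. We have shown that the sum of $\Phi$ over the children of $w$ is at most $\Phi(w)$. Its sum over an antichain is therefore at most $\Phi(\emptyset)=n^\alpha$. Finally, $V_w^\alpha\le e\,\Phi(w)$ by (i). ∎

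**Lemma 3.** Every head $u$ satisfies $\|A_u\|_2\le\sqrt2\,\big(2\sqrt{bV_u}\wedge b\|g^u\|_\infty\big)$.

*Proof.* Let the spine be $w_0=u,w_1,\dots,w_m$. Each clipping changes fewer than $b$ weights. At the head, the total absolute change is at most both $\sqrt{bV_u}$ and $b(\|g^u\|_\infty-T_u)$.

For $l\ge1$ we have $\|g^{w_l}\|_\infty\le T_{w_{l-1}}$. So the total change at $w_l$ is at most $b(T_{w_{l-1}}-T_{w_l})$. These bounds sum to at most $bT_u$. Moreover $bT_u\le\sqrt{bV_u}$, because $bT_u^2\le V_u$. The lemma follows from $\|e_j(w)\|_2\le\sqrt2$. ∎

**Lemma 4.** Let $p\ge2$. On the event that the word $u$ is a head,
$$\mathbb E\big[\mathbf 1_G\|B_u\|_2^p\,\big|\,\mathcal F_{|u|}\big]\le CV_u^{p/2}.$$

*Proof.* Expectations are conditional on $\mathcal F_{|u|}$, and sums over $w$ range over the active nodes of the spine of $u$. For such a node of length $i$, define $Z_{w,a}$ as in (3). Let $a_w$ maximize $\sum_j(\bar g_j^w)^2\mathbf 1\{X_{j,i+1}=a\}$, with ties broken in a fixed order. Put
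$$m_w\triangleq\sum_j(\bar g_j^w)^2\mathbf 1\{X_{j,i+1}\ne a_w\},\qquad m'_w\triangleq\sum_j(\bar g_j^w)^2\mathbf 1\{X_{j,i+1}\ne a_w\}\,O_{j,i+1}.$$
The event that $w$ is an active node of the spine is $\mathcal F_i$-measurable, and so are $a_w$ and $m_w$. Also $\mathbb E[m'_w|\mathcal F_i]=\rho m_w$. We record two facts.

- If $w$ is quiet, then $a^*=a_w$. Indeed, the samples with $X_{j,i+1}=a^*$ carry a fraction at least $(\rho-\epsilon)(1-\eta)\ge\rho-2\eta>1/2$ of $\bar V_w$.
- If $w$ is splitting, then $m_w\ge m'_w\ge o_w\eta\bar V_w\ge\eta\bar V_w/2$.

All nodes of the spine except the last are quiet. For them, (10) gives $(1-r^2)m'_w\le V_w-V_{wa^*}$. The last node contributes at most $V_u$. Hence, for every dataset,
$$\sum_wm'_w\le\frac{V_u}{1-r^2}+V_u .$$
Theorem 6 now yields
$$\mathbb E\Big(\sum_wm_w\Big)^{p/2}\le CV_u^{p/2}.\tag{11}$$

Define $M\triangleq\sum_wZ_{w,a_w}$ and $Z_w^*\triangleq\max_a\|Z_{w,a}\|_2$. On $G$, the last node of the spine is either inactive or splitting. In the first case $B_u=M$. In the second, $\|B_u-M\|_2\le2Z_w^*$ for that last node $w$. Therefore
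$$\mathbf 1_G\|B_u\|_2^p\le C\|M\|_2^p+C\sum_w\mathbf 1\{m_w\ge\eta\bar V_w/2\}\,(Z_w^*)^p.\tag{12}$$

Reveal the indicators one at a time, in order of the variables. Then $M$ is a sum of martingale differences $\bar g_j^w\xi_{j,i+1}(e_j(w)-e_j(wa_w))$. Such a difference vanishes if $X_{j,i+1}=a_w$, and its squared norm is at most $4(\bar g_j^w)^2$. The squared norms thus sum to at most $4\sum_wm_w$. Theorem 5 and (11) give $\mathbb E\|M\|_2^p\le CV_u^{p/2}$.

For the remaining term, fix $w$ of length $i$ and put
$$U_t\triangleq\Big\|\sum_j\bar g_j^w\,\xi_{j,i+1}\,\delta_{(X_{j,t+1},\dots,X_{j,d})}\Big\|_2,\qquad0\le t\le d .$$
Treating the two components of $e_j$ separately shows that $Z_w^*\le U_i+U_{i+1}+2U_0$. By Theorem 5,
$$\mathbb E[(Z_w^*)^p|\mathcal F_i]\le C\bar V_w^{p/2}.$$
The indicator in (12) is $\mathcal F_i$-measurable. So the expectation of the sum in (12) is at most
$$C\,\mathbb E\sum_wm_w^{p/2}\le C\,\mathbb E\Big(\sum_wm_w\Big)^{p/2},$$
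and (11) completes the proof. ∎

## VI. Conclusion

For independently missing variables with a known observation probability $\rho\in(1/2,1)$, we determined the minimax $l_p^p$ exponent for every $p\ge1$ when $\log_2n\le d\le\exp(n^{o(1)})$. A composition of univariate estimators attains it without needing a complete sample. For $p\ge2$, we also located the threshold $\rho_p$ for the complete-data rate.

We have not determined the logarithmic factors for $p\le p_*$, or the exponent for $\rho\le1/2$. The lower bound of Theorem 3 remains valid for $\rho\le1/2$. However, Theorem 7 shows that our formula for the exponent cannot hold for all $p$ once $\rho<1/2$.

## Appendix

We use the following published results.

**Theorem 5** ([17]). For martingale differences $(z_t)$ in a Hilbert space and $p\ge2$,
$$\mathbb E\Big\|\sum_tz_t\Big\|^p\le(p-1)^p\,\mathbb E\Big(\sum_t\|z_t\|^2\Big)^{p/2}.$$

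**Theorem 6** ([18]). For $s\ge1$ there is a constant $C_s$ such that, for any filtration $(\mathcal F_i)$ and any nonnegative random variables $(z_i)$,
$$\mathbb E\Big(\sum_i\mathbb E[z_i|\mathcal F_i]\Big)^s\le C_s\,\mathbb E\Big(\sum_iz_i\Big)^s.$$

**Theorem 7** ([11], Theorem 1). Fix $0<\rho<1/2$ and $\mathcal X=\{0,1\}$. Let $\tau$ be small and $d\ge\tau^{-2r}\,\mathrm{polylog}(1/\tau)$. Any estimator of $P(0,\dots,0)$ with mean squared error at most $\tau^2$ for all $P$ needs at least $\tau^{-2r}/\mathrm{polylog}(1/\tau)$ samples.
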